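**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# THE JACOBI CONDITION FOR ALMOST EVERY EXTREMAL IN THE THEORY OF OPTIMAL PROCESSES

**Abstract.** We study time-optimal control of $\dot x=f(x,u)$, where $u$ ranges over an arbitrary set and $f$, $f_x$ are locally bounded and locally Lipschitz in $x$, uniformly in $u$. For almost every initial point and covector, the maximized Hamiltonian has a second derivative along the extremal. It is a matrix measure in time whose atoms have rank one. On arcs of such extremals whose ends are not atoms, this gives a Jacobi equation, finitely many conjugate points and an index theorem. Absence of conjugate points is equivalent to a quadratic growth inequality. If the Hamiltonian is positive, it is sufficient for strong local optimality. It is then also necessary under a rank condition, which these arcs satisfy for every initial point and almost every terminal point.

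Boltyanskii ⁽¹⁾ proved that the maximum principle is necessary for optimality without requiring any structure of the control set. The principle does not say how long an extremal remains optimal. In the calculus of variations that question is answered by Jacobi's theory of conjugate points. In control theory the answer has been obtained one class at a time: for smooth extremals with the strong Legendre condition ⁽³⁾, for bang-bang extremals with finitely many switchings ⁽⁴,⁵⁾, for broken extremals ⁽⁶⁾, and recently for finite concatenations of smooth arcs when the control set is a finite union of manifolds ⁽⁷⁾.

Here the theory is constructed for an **arbitrary** control set, with no hypothesis on the switchings. We require $f_x$ to be Lipschitz and discard a null set of initial data. Theorem 1 shows that almost every extremal carries a Jacobi equation, Theorem 2 is the index theorem, and Theorems 3 and 4 give the criterion of optimality.

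Let a point $x\in\mathbb R^n$ move according to

$$\dot x=f(x,u),\qquad u\in U,\tag{1}$$

where $U$ is any nonempty set. We assume that $f$ is continuously differentiable in $x$, and that on bounded sets $f$ and $f_x$ are bounded and Lipschitz in $x$, uniformly in $u$. The closed convex hull $\mathcal F$ of the fields $f(\cdot,u)$ in $C^1_{\rm loc}$ is then compact. A **trajectory** is a solution of $\dot y=F_t(y)$ with a measurable $F_t\in\mathcal F$. Thus sliding regimes are admitted along with ordinary controls.

Put $d=2n$, $z=(x,\psi)$, $J(\xi,\eta)=(\eta,-\xi)$ and

$$M(z)=\sup_{u\in U}\psi\cdot f(x,u).$$

On each ball, $M+\kappa|z|^2/2$ is convex for some $\kappa>0$. The subdifferential $\partial M(z)$ consists of the gradients of $\psi\cdot F(x)$ for the maximizing $F\in\mathcal F$. The equations of the maximum principle therefore read

$$\dot z\in J\,\partial M(z).\tag{2}$$

We call the solutions of (2) **extremals**. Along an extremal $\psi\cdot\dot x=M(z)$. This number is constant, since its derivative equals $g\cdot\dot z$ for every $g\in\partial M(z)$. We use without comment the existence, compactness and closure theorems for upper semicontinuous inclusions with compact convex values ⁽⁸⁾. The letter $C$ denotes various constants, and $[\,\cdot\,]_s^t$ an increment.

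Let $z(t)$ be an extremal on an open interval, with $\dot z=Jg(t)$, and set

$$R_\varepsilon(t,v)=\varepsilon^{-2}\big(M(z(t)+\varepsilon v)-M(z(t))-\varepsilon g(t)\cdot v\big).\tag{3}$$

We call $z$ **regular** if there is a measure $A(dt)$, with values in the symmetric $d\times d$ matrices, such that:

- for every $v$, the measures $R_\varepsilon(t,v)\,dt$ converge weakly to $\frac12 v\cdot A(dt)v$ as $\varepsilon\to+0$;
- every atom of $A$ has rank one.

On a compact time interval, $R_\varepsilon+\kappa|v|^2/2$ is convex and nonnegative for small $|\varepsilon v|$. Hence $A^+=A+2\kappa\,\mathrm{Id}\,dt$ is positive, and the atoms have the form $aa^T$.

Where $M$ is of class $C^2$, we have $A=D^2M\,dt$. A transversal switching from a smooth Hamiltonian $H^-$ to $H^+$ adds the atom $\nabla\phi\,\nabla\phi^T/\dot\phi$, where $\phi=H^+-H^-$. Much more can happen. For $\dot x^1=u$, $\dot x^2=x^1-h^*(u)$, with $h^*$ convex on $U=[-1,1]$, the extremal control for $\psi_2=1$ is $h'(\psi_1(0)-t)$, where $h$ is conjugate to $h^*$. It can be a Cantor function, or have a dense set of jumps, for an open set of initial data.

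We shall need special coordinates. A **frame** is a symplectic map

$$S(\xi,\eta)=(\lambda\xi,\ \lambda Q\xi+\eta/\lambda),\qquad \lambda>0,\quad Q=Q^T.$$

In the coordinates $S^{-1}z$, inclusion (2) keeps its form, with $M\circ S$ in place of $M$. For every $a=(a_1,a_2)\ne0$ there are frames $S_\mu$, $\mu\ge1$, and a vector $\hat a\neq0$ such that

$$S_\mu^Ta=\hat a/\mu,\qquad \|S_\mu\|=\|S_\mu^{-1}\|\le C\mu.\tag{4}$$

If $a_2\ne0$, take $\lambda=\mu$ and $Qa_2=-a_1$. If $a_2=0$, take $\lambda=1/\mu$ and $Q=0$.

In a given frame, let $\omega(z,r)$ be the diameter of the set of all subgradients of the Hamiltonian at points of the closed ball of radius $r$ about $z$. We call $z(t)$ **calm** on a compact interval $I$ in this frame if, for some $r_0>0$,

$$\int_I\omega(z(t),r)\,dt\le r/8\qquad(0<r\le r_0).\tag{5}$$

While another extremal $w$ stays within distance $r\le r_0$ of $z$, the difference $w-z$ changes by at most $r/8$. So a small difference cannot double during $I$. Consequently, if $z$ is calm near every instant, it is the only extremal through each of its points. Moreover, on each compact interval there is a $\Lambda$ such that

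$$\max|w-z|\le\Lambda\min|w-z|\tag{6}$$

for all extremals $w$ for which the right side is small enough.

**Lemma 1.** *Let $p$ be convex, $e_i$ the coordinate vectors and $L=2\sqrt d$. Then*

$$\operatorname{diam}\partial p(\bar B(v,r))\le \frac2r\sum_i\big(p(v+Lre_i)+p(v-Lre_i)-2p(v)\big),\tag{7}$$

$$\operatorname{diam}\partial p(\bar B(v,r))\le C_d\,r^{1-d}\,(\operatorname{tr}D^2p)(B(v,4r)).\tag{8}$$

*Proof.* Subtract a supporting affine function at $v$, so that $p\ge0=p(v)$. The diameter is then at most $(2/r)\max_{\bar B(v,2r)}p$. This ball lies in the convex hull of the points $v\pm Lre_i$, which gives (7).

For smooth $p$, convexity gives $p\le3r\,\partial_{\rm rad}p$ on the sphere of radius $3r$. By the divergence theorem, the mean of $p$ over that sphere is at most $Cr^{2-d}(\operatorname{tr}D^2p)(B(v,3r))$. Since $p$ is nonnegative and subharmonic, its maximum on $\bar B(v,2r)$ is at most $C$ times this mean. Mollification extends this bound to any convex $p$, for a suitable supporting function, and gives (8). ∎

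In the next lemma $G$ has compact support, $G+\kappa|z|^2/2$ is convex, and $m$ is the Hessian measure of the latter function.

**Lemma 2.** *Let $\mathcal P$ be a family of nonnegative symmetric matrices with $\inf_{P\in\mathcal P}a\cdot Pa=0$ for every $a$. For each $\delta>0$ there are a finite open cover $\Omega_i$ of $\mathbb R^d$, matrices $P_i\in\mathcal P$, a constant $K$ and positive measures $\nu_i$ of combined mass at most $\delta$, such that*

$$\operatorname{tr}(P_im)\le K\,dz+\nu_i\quad\text{on }\Omega_i .$$

*One of the sets $\Omega_i$ has compact complement.*

*Proof.* Alberti's theorem ⁽⁹⁾ states that the singular part of the derivative of a map of locally bounded variation has a density of rank one with respect to its total variation. So the singular part of $m$ is $aa^Tm_0$, where $|a(z)|=1$ and $m_0$ is a finite measure.

Given $\delta'>0$, choose finitely many $P_i$, $i\ge1$, such that every unit vector satisfies $a\cdot P_ia<\delta'$ for some $i$. Choose disjoint compact sets on which the respective inequalities hold, and which carry all but an arbitrarily small part of $m_0$. Let $\Omega_i$ be sufficiently small neighbourhoods of these sets, let $\Omega_0$ be the complement of their union, and put $P_0=P_1$.

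The singular parts of $\operatorname{tr}(P_im)$ on $\Omega_i$ then have combined mass at most $\delta'(m_0(\mathbb R^d)+1)$. Add to them the excess of the absolutely continuous parts over $K\,dz$. Its mass tends to zero as $K\to\infty$. ∎

**Theorem 1.** *For almost every $z_0\in\mathbb R^d$ there is exactly one maximal extremal with $z(0)=z_0$. It is regular, and $t=0$ is not an atom.*

*Proof.* Multiplying $M$ by smooth cutoffs and exhausting $\mathbb R^d$ by balls, we may replace $M$ by a function $G$ as above. We first show that almost every solution is calm near every instant.

Let $Z_\tau$ be the set of initial points of solutions that are not calm on $[0,\tau]$ in any frame. We claim that its outer measure is $o(\tau)$. By (4), Lemma 2 applies to the matrices $P=SS^T$. There is a fixed radius such that every ball of that radius lies in some $\Omega_i$. Consider the centres belonging to one index $i$, and work in the corresponding frame, which preserves volume. By (8), near these points and for small $r$,

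$$\omega(z,r)\le K'r+C_d\,r^{1-d}\nu_i(B(z,4r)).$$

Let a solution starting at such a point violate the inequality in (5). Since $\omega$ is bounded, only radii $r=O(\tau)$ can violate it. Choose a violating radius $r$ such that the inequality holds for all radii $\ge2r$. For small $\tau$ we obtain

$$\int_0^\tau\nu_i(B(z(t),4r))\,dt\ge c_d\,r^d .$$

A solution starting at distance at least $10r$ from $z(0)$ stays farther than $8r$ from $z(t)$. Indeed, passing from $10r$ to $8r$ would require $2r\le10r/8$.

From the balls $B(z(0),10r)$ select a disjoint family whose fivefold enlargements cover all their centres. Applying the last remark to the larger of any two radii, we see that the corresponding tubes $\{(t,w):|w-z(t)|<4r\}$ are disjoint. Hence $c_d\sum r^d\le\tau\nu_i(\mathbb R^d)$. Summing over $i$, the outer measure of $Z_\tau$ is at most $C_d\tau\delta$ for small $\tau$. This proves the claim.

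Enclose $Z_\tau$ in an open set $O$ of measure $o(\tau)$, and fix $T$. The flows of the mollifications of $G$ preserve measure. For each of them, the points whose orbit visits $O$ at some instant $j\tau/2\in[-T,T]$ form a set of measure $O(|O|/\tau)$. By Fatou's lemma, outside a set of that measure a subsequence of these orbits avoids $O$ at all those instants. So does a limit orbit, which solves (2).

Letting $\tau\to0$ and then $T\to\infty$, we find that almost every point lies on a solution that is calm near every instant. This solution is unique. The mollified flows therefore converge almost everywhere, and the limit flow preserves measure.

We now construct $A$. Choose solutions $W_t(w)$, with $W_0(w)=w$, that depend on $w$ in a Borel manner. For a measure $\nu$, a compact interval $I$ and $s\in I$, put

$$\nu^{s,I}=\int_I(W_{s-t})_*\nu\,dt .$$

Apply Lemma 2 to the orthogonal projections onto the hyperplanes $a^\perp$, with $\delta=2^{-j}$, and let $\nu_{(j)}$ be the sum of the resulting measures. By the differentiation theorem for measures and the invariance of volume, almost every solution $z$ has the following properties, for all rational $s$ and all $I\ni s$ with rational ends:

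(i) the measures $\varepsilon^{-d}m^{s,I}(z(s)+\varepsilon\,dv)$ converge to $A_{s,I}\,dv$, where $A_{s,I}$ is a constant matrix;

(ii) $A_{s,I}\to0$ as $I$ shrinks to $s$;

(iii) the density of $\nu_{(j)}^{s,I}$ at $z(s)$ tends to zero as $j\to\infty$.

For (ii), the density decreases with $I$ and has local integral $O(|I|)$. For (iii), the density has integral at most $2^{-j}|I|$.

Fix such a solution, calm near every instant, and put $p_\varepsilon=R_\varepsilon+\kappa|v|^2/2$. Its Hessian in $v$ gives the measure

$$m_\varepsilon(dt,dv)=\varepsilon^{-d}m(z(t)+\varepsilon\,dv)\,dt .$$

By (5), $0\le\int_Ip_\varepsilon\,dt\le C_I|v|^2$ for small $|\varepsilon v|$. So every sequence $\varepsilon\to0$ has a subsequence along which $p_\varepsilon(t,v)\,dt\to\rho(v,dt)$ for all $v$, and $m_\varepsilon\to\bar m=D_v^2\rho$. For a bounded Borel set $E$, the function $\rho(\cdot,E)$ is convex and lies between $0$ and $C|v|^2$.

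It suffices to show that $\bar m=A'(dt)\,dv$, where $A'$ is independent of the subsequence and has atoms of rank one. For then $\rho=\frac12v\cdot A'v$, and $A=A'-\kappa\,\mathrm{Id}\,dt$.

By (6), a solution passing within $\varepsilon r$ of $z$ at some instant of $I$ is within $\Lambda\varepsilon r$ of $z(s)$ at time $s$. Together with (ii), this shows that rational instants carry no mass of $\bar m$, and hence none of $\rho$.

Now take any instant $\tau$. For each $j$ choose a member of the $j$-th cover containing $z(\tau)$, and let $a$ be a limit point of the corresponding unit vectors. It does not depend on the subsequence. The term $K\,dz$ contributes nothing to an atom in time. The contribution of $\nu_{(j)}$ tends to zero by (iii) and (6). Hence $\bar m(\{\tau\},\cdot)$ vanishes on $a^\perp$. A nonnegative convex function that is affine along $a^\perp$ is constant along it, so

$$\rho(v,\{\tau\})=h(a\cdot v)$$

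for a convex function $h$ of one variable.

Take two subsequences, with limits $\rho_k,\bar m_k$ $(k=1,2)$, and two smooth functions $\chi_k$ of integral one supported in $B(0,r)$. Put

$$b(dt)=dt+\sum_{k,i,\pm}\rho_k(\pm2Lre_i,dt).$$

Let $I$ have rational ends, with left end $s$. The rescaled solutions $(w-z)/\varepsilon$ obey $\dot v\in J\partial R_\varepsilon(t,v)$. By (7), for small $\varepsilon$ of either subsequence, they move by at most $Cb(I)$ during $I$ while they remain in $B(0,2r)$. The mass of $m_\varepsilon$ on $I\times B(0,2r)$ is also at most $Cb(I)$.

If $b(I)$ is small, a rescaled solution that meets $B(0,r)$ during $I$ remains in $B(0,2r)$. In the integral of $\chi_k(v)$ against $m_\varepsilon$ over $I$, replace $v$ by the position at time $s$ of the chosen solution through $(t,v)$. This changes the integral by at most $Cb(I)^2$. By (i), the new integral tends to $A_{s,I}$. Therefore

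$$\Big|\int\chi_1\,\bar m_1(I,dv)-\int\chi_2\,\bar m_2(I,dv)\Big|\le Cb(I)^2.\tag{9}$$

The difference on the left is a measure in time, absolutely continuous with respect to $b$. Fine partitions and (9) show that it vanishes off the atoms of $b$.

At an atom $\tau$, repeat the argument in the coordinates $v=\mu S_\mu v'$, with $S_\mu$ taken from (4). The function $\rho_k(\cdot,\{\tau\})$ becomes $h_k(\hat a\cdot v')$, which does not depend on $\mu$. The rescaled inclusion acquires the factor $\mu^{-2}$. As $I$ shrinks to $\tau$, the bound in (9) thus becomes $C\mu^{-2}$, with $C$ independent of $\mu$. Letting $\mu\to\infty$, we get

$$\int\chi_1\,h_1''(\hat a\cdot v)\,dv=\int\chi_2\,h_2''(\hat a\cdot v)\,dv$$

for all $\chi_1,\chi_2$, the derivatives being understood as measures. So $h_1''$ and $h_2''$ equal the same constant. This completes the proof. ∎

Almost every extremal spends zero time in the null set where $M$ is not differentiable. If $U$ is a compact metric space and $f,f_x$ are continuous, it is therefore generated by an ordinary measurable control.

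From now on $z$ is regular. An **arc** is its restriction to an interval $[t_0,t_1]$ whose ends are not atoms. Introduce the parameter

$$\sigma(t)=\operatorname{tr}A^+([t_0,t]),\qquad \sigma_1=\sigma(t_1).$$

Each atom opens into an interval of the $\sigma$-axis. Let $B(\sigma)$ be the density of $A$ with respect to $\operatorname{tr}A^+$ at the instant corresponding to $\sigma$. It is bounded and measurable. The **Jacobi equation** is

$$\zeta'=JB(\sigma)\zeta,\qquad \zeta=(\xi,\eta),\qquad B=\begin{pmatrix}E&P^T\\P&D\end{pmatrix}.\tag{10}$$

Here $D\ge0$, because $M$ is convex in $\psi$. The solutions are called **Jacobi fields**. If $t$ is not an atom, we write $\zeta(t)$ for $\zeta(\sigma(t))$. In the original time, (10) reads $d\zeta=JA(dt)\zeta$. Across an atom $aa^T$ the field runs along the segment from $\zeta$ to $\zeta+(a\cdot\zeta)Ja$.

For a compact interval $I$ and a frame $S$, put $\theta=\operatorname{tr}S^TA^+(I)S$. By (7), in that frame,

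$$\limsup_{\varepsilon\to0}\int_I\operatorname{diam}\partial R_\varepsilon(t,\bar B(v,r))\,dt\le C_d\,\theta r\tag{11}$$

for all $v$ and $r>0$. By (4), every instant has a neighbourhood on which $\theta$ is as small as we please in a suitable frame. So a regular extremal is calm near every instant.

For any trajectory $y$ write $\Delta=y-x$. For any $\varphi$ and $w=(y,\varphi)$ we have $\varphi\cdot\dot y\le M(w)$. Since $g=(-\dot\psi,\dot x)$, this is the same as

$$\frac d{dt}(\psi\cdot\Delta)+(\varphi-\psi)\cdot\dot\Delta\le M(w)-M(z)-g\cdot(w-z).\tag{12}$$

Equality holds if $w$ is an extremal.

**Lemma 3.** *Let $s<t$ not be atoms, and let $\zeta$ be a Jacobi field. Let $w_\varepsilon=(y_\varepsilon,\varphi_\varepsilon)$ be extremals with $(w_\varepsilon(s)-z(s))/\varepsilon\to\zeta(s)$. Then $\zeta_\varepsilon=(w_\varepsilon-z)/\varepsilon$ is bounded on $[s,t]$, $\zeta_\varepsilon(t_\varepsilon)\to\zeta(t)$ whenever $t_\varepsilon\to t$, and*

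$$\varepsilon^{-2}\big[\psi\cdot(y_\varepsilon-x)\big]_s^t\to-\tfrac12[\xi\cdot\eta]_s^t.\tag{13}$$

*Proof.* Boundedness follows from (6). We have $\dot\zeta_\varepsilon=Jq_\varepsilon$ with $q_\varepsilon\in\partial R_\varepsilon(t,\zeta_\varepsilon)$.

First work on an interval $I$ whose ends are not atoms, in a frame with small $\theta$. Pass to a subsequence so that $\zeta_\varepsilon$ tends to some $v$ at the left end. If $v=0$, all the quantities below tend to zero. Otherwise, for small $\varepsilon$, (5) gives $|\zeta_\varepsilon|\le3|v|$, and (11) gives $\int_I|q_\varepsilon|\le C\theta|v|$. So $\zeta_\varepsilon$ stays within $C\theta|v|$ of $v$.

Choose a measurable $q^0_\varepsilon(t)\in\partial R_\varepsilon(t,v)$. A second application of (11) gives $\int_I|q_\varepsilon-q^0_\varepsilon|\le C\theta^2|v|$. Also $\int_Iq_\varepsilon^0\to A(I)v$, because subgradients converge when convex functions converge to a differentiable one. In the original coordinates we obtain, up to terms $o(1)$,

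$$[\zeta_\varepsilon]_I=JA(I)v+O(\|S\|^2\theta^2|v|),$$

$$\int_I\big(2R_\varepsilon(t,\zeta_\varepsilon)-\zeta_\varepsilon\cdot q_\varepsilon\big)dt=O(\|S\|^2\theta^2|v|^2).$$

Jacobi fields also satisfy the first relation, since the norm of $B$ in the frame has integral at most $C\theta$.

The interval $[s,t]$ can be partitioned so that $\sum\|S\|^2\theta^2$ is arbitrarily small. Around each of the finitely many large atoms use a short interval and a frame (4), for which $\|S\|^2\theta^2=O(\mu^{-2})$. Elsewhere use a fine partition and $S=\mathrm{Id}$.

Products of the matrices $\mathrm{Id}+JA(I)$ are uniformly bounded. Hence $\zeta_\varepsilon(t)\to\zeta(t)$, and the second integral, taken over $[s,t]$, tends to zero. Since $\zeta_\varepsilon\cdot q_\varepsilon=\eta_\varepsilon\cdot\dot\xi_\varepsilon-\xi_\varepsilon\cdot\dot\eta_\varepsilon$, equality in (12) gives (13). The assertion about $t_\varepsilon$ follows from the bound for $\int|q_\varepsilon|$ on a short interval around $t$. ∎

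For Jacobi fields with $\xi(0)=0$ write $\xi(\sigma)=X(\sigma)\eta(0)$. By Lemma 3, $X(t)$ is the derivative of $x(t)$ with respect to the initial covector. The **corank** $k$ of the arc is the dimension of the space of Jacobi fields with $\xi\equiv0$. Since $(x,(1+\varepsilon)\psi)$ is an extremal, $(0,\psi)$ is such a field. So $k\ge1$ and $\operatorname{rank}X\le n-1$ when $\psi\neq0$.

Consider the **second variation**

$$\mathcal J(h)=\int_0^{\sigma_1}\big(|h|^2-\xi\cdot E\xi\big)\,d\sigma,\qquad \xi'=P\xi+D^{1/2}h,\quad \xi(0)=0,\quad h\in L^2.\tag{14}$$

Along a Jacobi field, with $h=D^{1/2}\eta$, the integrand equals $(\xi\cdot\eta)'$. Let $\mathcal H_\sigma$ be the space of those $h$ that vanish beyond $\sigma$ and satisfy $\xi(\sigma)=0$.

**Theorem 2.** *For each $\sigma\in(0,\sigma_1]$, the multiplicity*

$$\dim\ker X(\sigma)-\dim\ker X(\sigma-0)$$

*is defined and nonnegative, the second term being the constant value of $\dim\ker X$ just to the left of $\sigma$. It is positive at only finitely many points, called **conjugate points**. The sum $N$ of the multiplicities equals the index plus the nullity of $\mathcal J$ on $\mathcal H_{\sigma_1}$. The nullity is $\dim\ker X(t_1)-k$.*

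*Proof.* We have $\mathcal J(h)=\|h\|^2-\langle\mathcal Kh,h\rangle$ with $\mathcal K$ compact and symmetric. The spaces $\mathcal H_\sigma$ increase from $\mathcal H_0=0$, and $\bigcap_{\sigma'>\sigma}\mathcal H_{\sigma'}=\mathcal H_\sigma$.

The union of the $\mathcal H_{\sigma'}$ with $\sigma'<\sigma$ is dense in $\mathcal H_\sigma$. Indeed, the attainable values of $\xi(\sigma)$ form a finite-dimensional space, so they are all attained by functions $h$ supported in some $[0,\sigma']$ with $\sigma'<\sigma$. We may truncate a given $h$ just before $\sigma$ and correct the small error on $[0,\sigma']$.

Thus the projections onto $\mathcal H_\sigma$ are strongly continuous. The positive eigenvalues of the compression of $\mathcal K$ to $\mathcal H_\sigma$ are therefore continuous and nondecreasing in $\sigma$. The index $i(\sigma)$ counts those greater than $1$, and is continuous from the left. The index plus nullity $j(\sigma)$ counts those at least $1$, and is continuous from the right. Both are finite and nondecreasing, and both vanish near $0$.

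By the Lagrange rule, the kernel of $\mathcal J$ on $\mathcal H_\sigma$ consists of the functions $D^{1/2}\eta$ given by Jacobi fields with $\xi(0)=\xi(\sigma)=0$. Such a function is zero exactly when $\xi\equiv0$ on $[0,\sigma]$. Hence

$$j(\sigma)-i(\sigma)=\dim\ker X(\sigma)-k(\sigma),$$

where $k(\sigma)$ is the corank on $[0,\sigma]$. This corank is monotone and continuous from the left. So the jump of $j$ at $\sigma$ equals the stated multiplicity, and $j(\sigma_1)$ is the sum of the jumps. ∎

We call the arc **locally optimal** if, for some $\delta>0$, no trajectory $y$ goes from $y(t_0)=x(t_0)$ to $y(t')=x(t_1)$ with $t_1-\delta<t'<t_1$ and $|y-x|\le\delta$ on $[t_0,t']$. This is strong local optimality: no closeness of the controls is required.

**Theorem 3 (the Jacobi condition).** *Consider an arc of a regular extremal.*

a) *$N=0$ if and only if there are $c,K,\delta>0$ such that every trajectory with $y(t_0)=x(t_0)$ and $\max|\Delta|\le\delta$ satisfies*

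$$\psi(t_1)\cdot\Delta(t_1)+c\Big(\int_{t_0}^{t_1}|\dot\Delta|\,dt\Big)^2\le K|\Delta(t_1)|^2.\tag{15}$$

b) *If $M>0$ and $N=0$, the arc is locally optimal.*

c) *If $M>0$, $k=1$ and $N\ge\dim\ker X(t_1)$, the arc is not locally optimal. The faster trajectories can be generated by piecewise constant controls with values in $U$.*

*In particular, if $M>0$ and $\operatorname{rank}X(t_1)=n-1$, the arc is locally optimal if and only if it has no conjugate points.*

Inequality (15) is a second-order form of condition (4) of note ⁽¹⁾. For finite concatenations of smooth arcs, assertions like b) and c) are due to Agrachev and Motta ⁽⁷⁾, whose necessary condition also covers higher corank. For problems smooth in the control, Agrachev and Beschastnyi ⁽¹⁰⁾ obtain Jacobi curves and index formulas for very general extremals from the second differential of the endpoint map. Theorem 3 uses only the measure $A$, and by Theorem 1 it applies to almost every extremal of (1).

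*Proof.* Cover the arc by finitely many open intervals, each with a frame in which $\theta$ is small and (5) holds. Fix a subordinate partition whose nodes are not atoms. Take its mesh so small that only radii below $r_0$ occur in what follows. Let $[s,t]$ be one piece, and let $\lambda,Q$ define its frame.

In the frame, the flow of (10) on this piece is close to the identity. So the matrix solution with initial value $(\mathrm{Id},Q)$ has an invertible first block $X_1$. Let $Y_1$ be its second block. The matrix $W=Y_1X_1^{-1}$ is symmetric, and

$$|h|^2-\xi\cdot E\xi=|h-D^{1/2}W\xi|^2+(\xi\cdot W\xi)'.$$

Hence $\mathcal J$ is positive definite on variations vanishing at both ends of the piece. It is also coercive there, being a compact perturbation of $\|h\|^2$.

Minimizing on each piece, we can replace any variation by a **broken field** with the same nodal values of $\xi$, without increasing $\mathcal J$. A broken field is a Jacobi field on each piece, with $\xi$ continuous and $\xi(t_0)=0$. For it, $\mathcal J=\sum[\xi\cdot\eta]$. By Theorem 2, $N=0$ exactly when $\mathcal J>0$ on all broken fields with $\xi(t_1)=0$ whose nodal values are not all zero.

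Every broken field can be realized by trajectories. On each piece, follow an extremal starting from the point already reached, with covector $\psi(s)+\varepsilon\eta(s+0)$. By Lemma 3, every such **chain** satisfies $\max|\Delta|=O(\varepsilon)$, has $\Delta=\varepsilon\xi+o(\varepsilon)$ at the nodes, and gives

$$\psi(t_1)\cdot\Delta(t_1)=-\tfrac12\varepsilon^2\mathcal J+o(\varepsilon^2).$$

These estimates are uniform on bounded sets of broken fields. Substituting them in (15) shows that (15) implies $N=0$.

For the converse we need two estimates for arbitrary trajectories. Let $y$ start near $x(s)$, and put

$$\ell=\int_s^t|\dot\Delta|\,dt,\qquad r=(|\Delta(s)|+\ell)/\lambda .$$

In (12) take $\varphi=\psi+Q\Delta+re/\lambda$, where $e$ is the unit vector along $\dot\Delta$, or zero if $\dot\Delta=0$. In the frame, $w-z=(\Delta/\lambda,re)$ has norm at most $2r$. So the right side of (12) is at most $2r\,\omega(z,2r)$, and by (5) its integral is at most $r^2/2$. This gives the first estimate:

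$$\big[\psi\cdot\Delta+\tfrac12\Delta\cdot Q\Delta\big]_s^t\le\frac{|\Delta(s)|^2-\ell^2}{2\lambda^2}.\tag{16}$$

For the second estimate, suppose that a sequence of trajectories satisfies

$$\Delta(s)/\varepsilon\to\alpha,\qquad \Delta(t)/\varepsilon\to\alpha',\qquad \varepsilon^{-2}[\psi\cdot\Delta]_s^t\to c_*\in\mathbb R .$$

We claim that some Jacobi field has $\xi(s)=\alpha$, $\xi(t)=\alpha'$ and $c_*\le-\frac12[\xi\cdot\eta]_s^t$.

Fix $\beta\in\mathbb R^n$. Among the trajectories with the same initial point, maximize

$$\big[\psi\cdot\Delta+\tfrac12\Delta\cdot Q\Delta+\varepsilon\beta\cdot\Delta\big]_s^t .$$

A maximizer exists by compactness. By the maximum principle for a free end ⁽²⁾, it lifts to an extremal $w$ with $\varphi(t)=\psi(t)+Q\Delta(t)+\varepsilon\beta$. Since the piece is short, $w$ stays within $r_0$ of $z$.

In the frame, the first component of $w-z$ is $O(\varepsilon)$ at $s$, and the second is $O(\varepsilon)$ at $t$. By (5), $w-z$ varies by at most one eighth of its maximal norm. Hence $w-z=O(\varepsilon)$.

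Write $\gamma=\eta-Q\xi$. Since the flow of (10) is close to the identity in the frame, there is a unique Jacobi field with $\xi(s)=\alpha$ and $\gamma(t)=\beta$. By Lemma 3, $(w-z)/\varepsilon$ converges to it at $s$ and $t$. Comparing the given trajectories with the maximizers and using (13), we get

$$c_*+\tfrac12(\alpha'\cdot Q\alpha'-\alpha\cdot Q\alpha)\le-\tfrac12[\xi\cdot\gamma]_s^t+\beta\cdot(\xi(t)-\alpha').$$

The right side is a polynomial in $\beta$ of degree at most two and is bounded below, so it has a minimum. Since the flow of (10) is symplectic, its gradient is $\xi(t)-\alpha'$. At the minimum $\xi(t)=\alpha'$, and the claim follows.

Now let $N=0$, and suppose that for every $j$ a trajectory violates (15) with $c=\delta=1/j$ and $K=j$. Let $\varepsilon$ be its largest nodal value of $|\Delta|$, and let $\ell$ now denote $\int_{t_0}^{t_1}|\dot\Delta|\,dt$. Summing (16) gives

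$$\psi(t_1)\cdot\Delta(t_1)\le C\varepsilon^2-c_0\ell^2$$

with $c_0>0$. Therefore $\varepsilon>0$ for large $j$, and

$$\ell=O(\varepsilon),\qquad \Delta(t_1)=o(\varepsilon),\qquad \liminf\varepsilon^{-2}\psi(t_1)\cdot\Delta(t_1)\ge0 .$$

By (16), each increment $\varepsilon^{-2}[\psi\cdot\Delta]_s^t$ is bounded above, and hence also below. Pass to a subsequence and apply the claim on every piece. We obtain a broken field with $\xi(t_1)=0$, with largest nodal value of $|\xi|$ equal to $1$, and with $\mathcal J\le0$. This contradiction proves a).

For b), let a nearby trajectory reach $x(t_1)$ at the instant $t'=t_1-\tau$, where $\tau>0$ is small. Continue it to $t_1$ with the control $F_t$ of the extremal $z$. On $[t',t_1]$ we have $\Delta=O(\tau)$, and the adjoint equation gives $\frac d{dt}(\psi\cdot\Delta)=O(\tau^2)$. Also

$$\psi(t')\cdot\Delta(t')=\psi(t')\cdot\big(x(t_1)-x(t')\big)=M\tau+O(\tau^2).$$

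Then (15) gives $M\tau\le C\tau^2$, which is impossible for small $\tau$.

For c), Theorem 2 shows that the index is positive. So some broken field $\zeta^0$ has $\xi(t_1)=0$ and $\mathcal J<0$. The attainable values of $\xi(t_1)$ in (14) form the annihilator of the vectors $\eta(t_1)$ of the Jacobi fields with $\xi\equiv0$. Since $k=1$, this is the hyperplane $\psi(t_1)^\perp$.

Choose broken fields $\zeta^p$, linear in $p\in\psi(t_1)^\perp$, with $\xi^p(t_1)=p$. Choose $\delta>0$ so that $\mathcal J(\zeta^0+\zeta^p)$ is negative on the ball $|p|\le\delta$. For a chain $y$ realizing $\zeta^0+\zeta^p$, put

$$\Psi=y(t_1-\tau)-x(t_1),\qquad 0\le\tau\le\tau_0=C_1\varepsilon^2 .$$

On $[t_1-\tau_0,t_1]$ we have $\psi(t_1)\cdot\dot y=M+o(1)$. So, if $C_1$ is large and $\varepsilon$ is then fixed small, every such chain satisfies

$$p\cdot\Psi>0\ \ (|p|=\delta),\qquad \psi(t_1)\cdot\Psi>0\ \ (\tau=0),\qquad \psi(t_1)\cdot\Psi<0\ \ (\tau=\tau_0).\tag{17}$$

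Chains need not depend continuously on $p$, so we approximate them. Let $\delta'>0$. On a compact neighbourhood of the arc, choose finitely many $u_i\in U$ and a smooth partition of unity $\chi_i(w)$, such that $\varphi\cdot f(y,u_i)\ge M(w)-\delta'$ wherever $\chi_i>0$. Form the chains with the Lipschitz equation

$$\dot w=\sum_i\chi_i(w)\,J\nabla_w\big(\varphi\cdot f(y,u_i)\big)$$

in place of (2). They depend continuously on $p$. As $\delta'\to0$ they accumulate only on true chains, so (17) holds for small $\delta'$.

Next divide time into short intervals, and on each use the values $u_i$ in turn, for durations $\int\chi_i\,dt$. The trajectories of these piecewise constant controls depend continuously on $p$ and approximate the previous ones uniformly ⁽³⁾. So they still satisfy (17).

By Brouwer's theorem, $\Psi$ vanishes at an interior point of the cylinder $|p|\le\delta$, $0\le\tau\le\tau_0$. The corresponding trajectory reaches $x(t_1)$ before $t_1$. Since $\varepsilon$ is arbitrarily small, this proves c).

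Finally, $\operatorname{rank}X(t_1)=n-1$ implies $k=\dim\ker X(t_1)=1$. The last assertion then follows from b) and c). ∎

The rank condition fails only for a null set of targets.

**Theorem 4.** *For every $x_0$ and almost every $x_1$, each arc of a regular extremal that goes from $x_0$ to $x_1$ with $M>0$ has $\operatorname{rank}X(t_1)=n-1$. Hence it is locally optimal if and only if it has no conjugate points.*

*Proof.* For $n=1$ there is nothing to prove. Let $n\ge2$, and normalize $t_0=0$ and $|\psi(0)|=1$. The arcs from $x_0$ with rank at most $n-2$ are parametrized by a subset $Z$ of the $n$-dimensional manifold of pairs $(\psi(0),t_1)$.

Fix a point of $Z$. By Lemma 3, the endpoints corresponding to points of $Z$ within distance $r$ of it lie in an $o(r)$-neighbourhood of

$$\{x(t)+X(t_1)p:\ |t-t_1|\le r,\ |p|\le r\}.$$

This set is the sum of a curve of length $O(r)$ and a flat set of dimension at most $n-2$ and diameter $O(r)$. So the neighbourhood has volume $o(r^n)$. The fivefold covering lemma now shows that the endpoints corresponding to any bounded part of $Z$ form a null set. ∎

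The exceptional set in Theorem 1 cannot be removed. For $\dot x^1=1+(x^2)^2$, $\dot x^2=u$, $|u|\le1$, the extremal $x^2\equiv0$, $\psi=(1,0)$ has $M=1$, but none of its arcs is locally optimal. It is not regular, since short arcs of regular extremals have $N=0$. Nothing is asserted here about irregular extremals, which may be the optimal ones for a set of targets of positive measure. For regular arcs with $N>0$ that are not covered by c), we prove only that (15) fails.

Several ideas above come from earlier work. Coordinates adapted to the rank-one part of a derivative underlie Ambrosio's construction of flows for fields of bounded variation ⁽¹¹⁾. The covering argument is related to the maximal function estimates of Crippa and De Lellis ⁽¹²⁾. Bianchini and De Nitti ⁽¹³⁾ proved that such flows are differentiable in measure, with a derivative that solves a linear equation with a measure coefficient. Theorem 3 requires control of all neighbouring trajectories, and this is supplied here by the convexity in Lemma 1. The almost everywhere theory of geodesics on convex hypersurfaces ⁽¹⁴⁾ served as a model. Opening the atoms into intervals is the graph completion of Bressan and Rampazzo ⁽¹⁵⁾. Once equation (10) is available, Theorem 2 and the use of broken fields follow Morse and Hestenes ⁽¹⁶⁾, with multiplicities counted as by Kratz ⁽¹⁷⁾.

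**REFERENCES CITED**

1. V. G. Boltyanskii, *DAN*, **119**, No. 6, 1070 (1958).
2. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, 1962.
3. A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.
4. A. V. Sarychev, *SIAM J. Control Optim.*, **35**, 315 (1997).
5. A. A. Agrachev, G. Stefani, P. Zezza, *SIAM J. Control Optim.*, **41**, 991 (2002).
6. A. A. Milyutin, N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Amer. Math. Soc., 1998.
7. A. A. Agrachev, M. Motta, *Second order optimality conditions for piecewise regular extremals in Optimal Control*, arXiv:2607.10434 (2026).
8. J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer, 1984.
9. G. Alberti, *Proc. Roy. Soc. Edinburgh Sect. A*, **123**, 239 (1993).
10. A. A. Agrachev, I. Beschastnyi, *Nonlinear Anal.*, **214**, 112608 (2022).
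11. L. Ambrosio, *Invent. Math.*, **158**, 227 (2004).
12. G. Crippa, C. De Lellis, *J. Reine Angew. Math.*, **616**, 15 (2008).
13. S. Bianchini, N. De Nitti, *Arch. Ration. Mech. Anal.*, **246**, 659 (2022).
14. V. Kapovitch, A. Lytchak, A. Petrunin, *Metric-measure boundary and geodesic flow on Alexandrov spaces*, arXiv:1705.04767.
15. A. Bressan, F. Rampazzo, *Boll. Un. Mat. Ital. B* (7), **2**, 641 (1988).
16. M. R. Hestenes, *Pacific J. Math.*, **1**, 525 (1951).
17. W. Kratz, *Analysis*, **23**, 163 (2003).
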